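# Covariates in the nonparametric network model: a sharp threshold for efficient estimation at bounded degree

Claude

*Autonomous unpublished manuscript*

**We consider a network of bounded expected degree in which the chance of an edge is a log-linear function of edge covariates times an unknown function of latent vertex variables. The covariates may depend on the same latent variables. Suppose that $K$-block models approximate the law of the covariates at rate $K^{-r}$ and the unknown function at rate $K^{-s}$. We show that the regression coefficient can be estimated at rate $n^{-1/2}$ if $r+s>1/2$ and $r+3s>1$, and that it cannot if either inequality is reversed. Inside this region, an estimate built from a new modularity is asymptotically normal, with the variance that would be optimal if the latent variables were observed. Outside it, for $r\ge1/4$, we find the exact minimax exponent.**

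modularity | edge covariates | latent confounding | semiparametric efficiency

Bickel and Chen (1) described a large network by a density and a fixed function $w$ of latent vertex variables, with block models in the role of histograms. They showed that if the expected degree grows faster than $\log n$, suitable modularities recover the blocks exactly, so that parameters can be estimated as well as if the blocks were known; see also ref. 2. They regarded bounded degree as the case that matters most, and listed the inclusion of covariates as an open problem. We take up these two questions together. Can the effect of an edge covariate be estimated efficiently from one graph of bounded degree, when it is confounded by nonparametric latent structure?

For sparse graphs, regression is understood when the latent effects are additive (3), or when the target is the coefficient of a logistic fit that does not adjust for them (4). Nonparametric confounding has mainly been studied in dense arrays. Zeleneev (5) and Hoshino and Yanagi (6) match vertices with similar rows. Freeman and Weidner (7) and Freeman and Kristensen (8) fit the latent structure of a linear panel. Closest to our method is that of Armstrong, Weidner and Zeleneev (9), who control the remaining bias with weights of small operator norm.

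The usual analysis bounds the bias by the product of two errors, those in fitting the outcome and the covariate. At bounded degree this fails. A positive fraction of the vertices are isolated, so the first error does not in general tend to 0. The second is at best of order $n^{-r/(r+1)}+(\log n/n)^{1/2}$ in the minimax sense (10), which always exceeds $n^{-1/2}$.

We show that efficient estimation is nevertheless possible, and we determine when, apart from the boundary of the region. Of the two conditions, $r+s>1/2$ is of a kind familiar from quadratic functionals (11, 12), and is needed even if the latent variables are observed. The condition $r+3s>1$ is the price of not observing them and is, to our knowledge, new.

Several ingredients are borrowed. The estimating equation is of the type introduced by Robins, Mark and Newey (13), and choosing weights to limit the worst bias follows ref. 9. One step uses the energy argument of Frieze and Kannan (14). The lower bounds use correlated random perturbations as in ref. 12, and the second moment method as applied to block models in ref. 15.

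We first give the model, then the modularity and the estimate, and then the results. The proofs are in the *SI Appendix*, which follows the references.

## Random Graph Models with Covariates

Let $\xi_1,\dots,\xi_n$ be i.i.d. $U(0,1)$. Given $\xi$, the pairs $(Z_{ij},A_{ij})$, $i<j$, are independent. The covariate $Z_{ij}\in[-1,1]^d$ has an unknown law depending symmetrically on $(\xi_i,\xi_j)$, and

$$p_{ij}\equiv\mathbb P[A_{ij}=1\mid \xi,Z]=\frac{\lambda}{n}\,w(\xi_i,\xi_j)\,e^{\beta^TZ_{ij}}. \qquad \mathbf{[1]}$$

Here $\lambda>0$ is fixed and $w$ is symmetric and unknown. We observe the symmetric arrays $A$ and $Z$.

Let $\mathcal G$ be the set of 1-Lipschitz functions on $[-1,1]^d$ bounded by 1, and put
$$m_g(u,v)=\mathbb E[g(Z_{12})\mid \xi_1=u,\xi_2=v].$$
Throughout, $K,k,l,L$ denote powers of 2. Fix $B\ge3$. For $r,s>0$, let $\mathcal P(r,s)$ be the set of models satisfying the following conditions.

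I. $0\le w\le B$ and $\beta\in\Theta=\{b:|b|\le B\}$.

II. $\mathbb E[w(\xi_1,\xi_2)\,\mathrm{Cov}(Z_{12}\mid\xi)]$ has smallest eigenvalue at least $1/B$.

III. There are nested measurable partitions $\mathcal C_1,\mathcal C_2,\mathcal C_4,\dots$ of $[0,1]$, the cells of $\mathcal C_K$ having measure at least $1/K$, such that for all $K$ and all $g\in\mathcal G$,
$$\|m_g-(m_g)_K\|_{L^2}\le BK^{-r},\qquad \|w-w_K\|_{L^2}\le BK^{-s}.$$
The subscript $K$ denotes averaging over products of cells of $\mathcal C_K$.

Condition II is for identifiability. If that matrix is singular, a factor $e^{h^TZ}$ can be moved from the regression into $w$. Covariates that depend only on vertex attributes are absorbed into $w$ in this way.

The partitions in III are unknown. Every block model satisfies III for all $r,s$, with $B$ large enough. If the latent variables are uniform on a cube of dimension $D$, a function that is Hölder of order $\alpha\le1$ is approximated at rate $K^{-\alpha/D}$. We assume no separation of communities, and $Z$ need not carry any information about $w$.

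## A Residual Modularity

For $n\times n$ matrices write $\langle F,G\rangle=n^{-2}\sum_{i,j}F_{ij}G_{ij}$ and $\|F\|^2=\langle F,F\rangle$. The unnormalized operator and Frobenius norms are $|\cdot|_{op}$ and $|\cdot|_F$. We identify $w$ with the matrix $(w(\xi_i,\xi_j))$, and likewise $w_K$.

Given weights $R_{ij}\in\mathbb R^d$ computed from $Z$ alone, let

$$\Psi(\gamma)=\frac1{\lambda n}\sum_{i\ne j}R_{ij}A_{ij}e^{-\gamma^TZ_{ij}}. \qquad \mathbf{[2]}$$

Given $(\xi,Z)$, the mean of $\Psi(\beta)$ is $n^{-2}\sum_{i\ne j}R_{ij}w_{ij}$. So we need not estimate $w$, provided we can make $R$ nearly orthogonal to it. For $b\in\Theta$, the ideal weights are

$$V_{b,ij}=e^{b^TZ_{ij}}\{Z_{ij}-\mu_b(\xi_i,\xi_j)\},\qquad \mu_b=\frac{\mathbb E[Z_{12}e^{b^TZ_{12}}\mid\xi]}{\mathbb E[e^{b^TZ_{12}}\mid\xi]},$$

with $V_{b,ii}=0$. They have mean 0 given $\xi$.

A *$K$-assignment* $e$ is a partition of the vertices into at most $K$ classes, each of size at least $n/(2K)$. Let $P_e$ be the projection that averages within classes. Let $P_e^\circ$ have entry $1/(n_c-1)$ when $i\neq j$ both lie in a class $c$ of size $n_c$, and 0 otherwise. The modularity of $e$ for a matrix $F$ is

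$$Q(e,F)=n^{-2}\,\mathrm{tr}(F^TP_eFP_e^\circ). \qquad \mathbf{[3]}$$

This is the between-block sum of squares with the products of a column with itself removed. The removal eliminates the unknown noise variances, up to a negligible term. We apply $Q$ to the covariates, and also to their residuals after classes at many resolutions have been projected out.

Choose exponents $\ell,t,a$ with

$$\tfrac12<\ell<1,\quad \ell(1+2r)\le\tfrac32,\quad 0<t<\min(s,\tfrac12),\quad \ell t<a<\ell(r+t),\quad a\le\tfrac12. \qquad \mathbf{[4]}$$

Take powers of two $K_0\in[\sqrt n,2\sqrt n)$ and $L\in[n^\ell,2n^\ell)$, and set
$$x_k=k^{2t}n^{-2a},\qquad J_k=x_L/x_k=(L/k)^{2t}.$$

Fix $b\in\Theta$. We construct each coordinate of $R$ separately and describe the first. Let $g_0(z)=e^{b^Tz}$ and $g_1(z)=z_1e^{b^Tz}$, and let $g_2,g_3,\dots$ be uniformly dense in $\mathcal G$. The matrices $g_j(Z)$ are given zero diagonal. A *candidate* consists of:

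1. An $L$-assignment $e$.
2. A symmetric matrix $\theta$ with entries in $[-1,1]\cap n^{-1}\mathbb Z$, constant on the blocks of some partition into at most $K_0$ unions of classes of $e$. We put $Y=g_1(Z)-\theta\cdot g_0(Z)$, the product being entrywise.
3. At most $J_k$ further $k$-assignments for each $K_0<k\le L$. We let $\Pi$ be the orthogonal projection onto the span of their class indicators and those of $e$.
4. A matrix $R$ with $\Pi R=0$. We put $G=(I-\Pi)Y-R$.

Let $C_0$ be a large constant depending on $B$ and $d$. A candidate is *feasible* if:

(i) $Q(e,g_j(Z))\ge\max_{e'}Q(e',g_j(Z))-x_L$ for $0\le j\le\log n$, the maximum being over $L$-assignments, and $\|P_eYP_e\|\le1/\log n$.

(ii) $\|G\|^2\le x_L$, and for every $k$-assignment $f$ with $K_0<k\le L$,
$$Q(f,(I-\Pi)Y)\le3x_k,\qquad \|P_fGP_f\|^2\le x_k.$$

(iii) $|R|_{op}\le C_0\sqrt n$, and $\|P_fRP_f\|^2\le C_0\log(2k)/n$ for every $k$-assignment $f$ with $k\le K_0$.

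Thus $e$ nearly maximizes the modularity, the residual has no fine assignment of large modularity, and a small correction $G$ balances all coarse blocks at once.

Take the first choice of items 1–3, in a fixed order, that admits a feasible $R$, and take the feasible $R$ of least norm. Put $R=0$ if there is none. Let $\hat\beta(b)$ minimize $|\Psi|$ over $\Theta$. Finally, let $\hat b$ be a nearest point to $\hat\beta(0)$ in $\Theta\cap(\log n)^{-1}\mathbb Z^d$, and put $\hat\beta=\hat\beta(\hat b)$.

## Rates and Efficiency

Define

$$\kappa=\kappa(r,s)=(r+s)\min\Big\{1,\frac{3}{4r+2}\Big\}. \qquad \mathbf{[5]}$$

Then $\kappa>1/2$ exactly when $r+s>1/2$ and $r+3s>1$. In that case Eq. **4** can be satisfied with $a=1/2$, by taking $\ell$ and $t$ near their upper limits. If $r\ge1$, we first replace $r$ by a number slightly below 1, which enlarges the model and preserves $\kappa>1/2$. When $\kappa\le1/2$, Eq. **4** can be satisfied with $a$ arbitrarily close to $\kappa$.

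**Theorem 1.** *a) Under Eq. **4**, $\hat\beta(0)-\beta=O_P(n^{-a})$ uniformly over $\mathcal P(r,s)$. Hence the rate $n^{-1/2}$ is attained if $\kappa>1/2$, and otherwise every rate $n^{-a}$ with $a<\kappa$ is attained.*

*b) If $\kappa<1/2$, there is $a<1/2$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{\mathcal P(r,s)}\mathbb P\big[|\tilde\beta-\beta|\ge n^{-a}\big]>0,$$
*the infimum being over all estimates. If also $r\ge1/4$, this holds for every $a>\kappa$, so the minimax exponent is exactly $3(r+s)/(4r+2)$.*

When $r=s$ the threshold is $1/4$. When $r\ge1$, any $s>0$ suffices.

**Theorem 2.** *Suppose $\kappa>1/2$ and take $a=1/2$. Fix any member of $\mathcal P(r,s)$ with $|\beta|<B$, and let*
$$\mathcal I=\mathbb E\big[w\,e^{\beta^TZ}(Z-\mu_\beta)(Z-\mu_\beta)^T\big],$$
*all quantities being evaluated at the pair $(1,2)$. Then*

$$\hat\beta-\beta=\frac{2}{\lambda n}\,\mathcal I^{-1}\sum_{i<j}\{Z_{ij}-\mu_\beta(\xi_i,\xi_j)\}(A_{ij}-p_{ij})+o_P(n^{-1/2}), \qquad \mathbf{[6]}$$

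*and $\sqrt{\lambda n/2}\,(\hat\beta-\beta)\Rightarrow\mathcal N(0,\mathcal I^{-1})$. Moreover, $-\nabla\Psi(\hat\beta)\to\mathcal I$ in probability.*

The last statement gives Wald intervals, in which $\lambda$ cancels. We also obtain a bounded degree counterpart of corollary 1 of ref. 1.

**Corollary 1.** *In the setting of Theorem 2, $\hat\beta$ is efficient, even among regular estimates that are allowed to use $\xi_1,\dots,\xi_n$.*

To see this, fix $K$ and the law of $Z$, and consider the submodel $(\beta+h,\ we^{-h^T(\mu_\beta)_K})$ with $\xi$ observed. For small $h$ it satisfies I–III with a larger $B$. It multiplies $p_{ij}$ by $\exp\{h^T(Z_{ij}-(\mu_\beta)_K)\}$, so by Taylor expansion it is locally asymptotically normal at rate $\sqrt{\lambda n/2}$. Its information $\mathcal I_K$ is obtained from $\mathcal I$ by replacing $\mu_\beta$ with $(\mu_\beta)_K$.

By the convolution theorem (16), an estimate regular along this submodel has limiting covariance at least $\mathcal I_K^{-1}$, and $\mathcal I_K\to\mathcal I$ by III. The normalized score has limiting covariance $\mathcal I$ with the normalized sum in Eq. **6**, so $\hat\beta$ is itself regular along these submodels, by Le Cam's third lemma.

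## Computational Issues

Like an exact modularity maximizer, $\hat\beta$ is defined by a search over assignments, and we do not claim that it can be computed in polynomial time. A bound on $|R|_{op}$ alone is easy to enforce, as in ref. 9. It bounds the bias by a multiple of $n^{-1/2}$ times the trace norm of $w$, but III guarantees that this norm is finite only when $s>1/2$.

## Discussion

1. In ref. 1, efficiency follows from perfect classification. Here the edges do not support classification. It is enough that the weights be orthogonal to the part of $w$ that the covariates can see, because the rest of $w$ averages out (Lemma 4).
2. If $\xi$ and the partitions were known, we could take $R=(I-P_e)Z$, with $e$ the true assignment at resolution $n^{1-\epsilon}$. For small $\epsilon$ the bias would be $o_P(n^{-1/2})$ whenever $r+s>1/2$. The additional condition $r+3s>1$ arises because a random pattern on $k$ classes, with $k$ between $\sqrt n$ and $n$ and mean square a small multiple of $kn^{-3/2}$, cannot be reliably detected (Lemma 5).
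3. The rate in Theorem 1 is uniform. The normal limit in Theorem 2 is proved for each fixed model, and we do not claim uniform coverage for the intervals.

## Open Problems

1. We have not decided whether $n^{-1/2}$ is attainable when $\kappa=1/2$, nor found the exact exponent when $r<1/4$ and $r+s<1/2$.
2. Can the whole region $\kappa>1/2$ be reached in polynomial time, or without knowledge of $r$ and $s$?

# SI Appendix

## Preliminaries

Constants may depend on $B,d,\lambda$ and the exponents. "With high probability" (w.h.p.) means with probability tending to 1, uniformly over $\mathcal P(r,s)$ and over nonrandom $b\in\Theta$. We write $x\ll y$ if $x/y=O(n^{-\epsilon})$ for some $\epsilon>0$. Eq. **4** gives

$$Ln^{-3/2}\le CL^{-2r}\ll x_L\ll1,\qquad J_{K_0}/n\ll x_{K_0},\qquad (k/n)x_L\ll x_k\quad(k\le L). \qquad \mathbf{[S1]}$$

For the last two relations, the ratios of the two sides are at most $(L/n)^{2t}$ and $L/n$. Also $\mathrm{rank}\,\Pi\le L+\sum_kkJ_k\le CL$, since $t<1/2$. By Chernoff's bound, w.h.p. each $\mathcal C_k$, $k\le L$, induces a $k$-assignment. We work on this event.

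Let $W$ be symmetric with zero diagonal, and with independent, centered, uniformly bounded entries above the diagonal. Let $F,T,S$ be fixed, with $T,S$ symmetric. For $x\ge1$, each of the following holds with probability at least $1-Ce^{-x}$:

$$|\langle F,W\rangle|\le C\|F\|\sqrt x/n,\qquad |W|_{op}\le C\sqrt{n+x}, \qquad \mathbf{[S2]}$$

$$|\mathrm{tr}(WTWS)-\mathbb E\,\mathrm{tr}(WTWS)|\le C\big(|T|_F|S|_F\sqrt x+|T|_{op}|S|_{op}\,x\big). \qquad \mathbf{[S3]}$$

These are Hoeffding's inequality, the standard norm bound, and the Hanson–Wright inequality (17). Moreover,
$$\mathbb E\,\mathrm{tr}(WTWS)=\sum_{i\ne j}\mathrm{Var}(W_{ij})(T_{ii}S_{jj}+T_{ij}S_{ij}).$$
If $S$ has zero diagonal, this is at most $C|T|_F|S|_F$ in absolute value and may be dropped from Eq. **S3**.

For a $k$-assignment $f$ we have $|P_f^\circ|_{op}\le1$ and $|P_f^\circ|_F^2\le2k$. Also $P_f^\circ=P_f-(I-P_f)H_f$, where $H_f$ is diagonal with value $1/(n_c-1)\le4k/n$ on class $c$. Hence

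$$0\le\|P_fFP_f\|^2-Q(f,F)\le(4k/n)\|F(I-P_f)\|^2. \qquad \mathbf{[S4]}$$

Put $M^j=\mathbb E[g_j(Z)\mid\xi]$. For each $\theta$, put $M=M^1-\theta\cdot M^0$ and $W=Y-M$. We apply Eqs. **S2** and **S3** conditionally on $\xi$. There are at most $\exp(Cn\log n)$ pairs $(e,\theta)$. Since the $J_k$ decrease geometrically, there are at most $\exp(CJ_l\,n\log n)$ ways to choose $e$, $\theta$, the assignments of item 3 at resolutions at least $l$, and one further assignment $f$.

## The Modularity

Let $e^*$ be the assignment induced by $\mathcal C_L$, and let $D_j(e)=\|M^j-P_eM^jP_e\|^2$.

**Lemma 1.** *W.h.p., $\max_{j\le\log n}D_j(e^*)=o(x_L)$, and $e^*$ satisfies the first part of (i). Moreover, every $e$ satisfying the first part of (i) has $D_j(e)\le3x_L$ for $j\le\log n$.*

*Proof.* By III, $D_j(e^*)$ is bounded by a variable of mean at most $C(L^{-2r}+n^{-1})\ll x_L$, the term $n^{-1}$ coming from the diagonal. Markov's inequality gives the first claim.

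Let $W^j=g_j(Z)-M^j$ and $\Lambda_j=\|M^j\|^2+2\langle M^j,W^j\rangle$, which does not depend on $e$. Then
$$Q(e,g_j(Z))-\Lambda_j=\{Q(e,M^j)-\|M^j\|^2\}+2\langle P_eM^jP_e^\circ-M^j,W^j\rangle+Q(e,W^j).$$
By Eq. **S4**, the first term is $-(1+o(1))D_j(e)$. Since $\|P_eM^jP_e^\circ-M^j\|\le2D_j(e)^{1/2}$, Eq. **S2** with $x=Cn\log n$ bounds the second in absolute value by $D_j(e)/4+C\log n/n$, for all $e$ and $j$. Eq. **S3** bounds the third by $CLn^{-3/2}\log n\ll x_L$. So, w.h.p., for all $e$ and $j$,
$$|Q(e,g_j(Z))-\Lambda_j+D_j(e)|\le D_j(e)/2+o(x_L).$$
Both $Q(e^*,g_j(Z))$ and the maximum over $e$ are therefore $\Lambda_j+o(x_L)$. The remaining claims follow. ∎

The projection $\Pi$ may involve polynomially many assignments, all chosen from the data, and a single union bound over them is too weak. The next lemma uses the fact that the numerous assignments contribute little rank, while those that contribute much rank are few.

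**Lemma 2.** *W.h.p., the following holds for all candidates and all $k$-assignments $f$ with $K_0<k\le L$. If $U=(I-\Pi)M$ has $\|U\|^2\le12x_L$, and $y=\|P_fUP_f\|^2$, then*
$$|Q(f,(I-\Pi)Y)-y|\le y/2+x_k.$$

*Proof.* With $T=(I-\Pi)P_f(I-\Pi)$,
$$Q(f,(I-\Pi)Y)=Q(f,U)+2\langle(I-\Pi)P_fUP_f^\circ,W\rangle+n^{-2}\mathrm{tr}(WTWP_f^\circ).$$
By Eqs. **S4** and **S1**, the first term is $y+o(x_k)$. Next, $\|P_fUP_f^\circ\|\le\sqrt y+(4k/n)\|U\|$. So Eq. **S2**, with $x=CJ_{K_0}n\log n$, bounds the second term in absolute value by
$$\tfrac14\|P_fUP_f^\circ\|^2+CJ_{K_0}\log n/n\le y/2+o(x_k).$$

For the third term, let $\Pi_l$ be the projection generated by $e$ and the assignments at resolutions at least $l$. Thus $\Pi_{2L}=P_e$ and $\Pi_{2K_0}=\Pi$. With $T_l=(I-\Pi_l)P_f(I-\Pi_l)$,
$$T=T_{2L}+\sum_{K_0<l\le L}(T_l-T_{2l}).$$
The projection $\Pi_l-\Pi_{2l}$ has rank at most $lJ_l$. Hence $T_l-T_{2l}$ has rank at most $2lJ_l$, and its operator norm is at most 1. It is determined, together with $\theta$ and $f$, by one of at most $\exp(CJ_ln\log n)$ choices. By Eq. **S3**, its contribution is w.h.p. uniformly at most
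$$C\sqrt{kl}\,J_l\,n^{-3/2}\sqrt{\log n}+CJ_l\log n/n.$$
The term $T_{2L}$ has rank at most $L$ and obeys the same bound with $l=L$.

We have $J_l/n\ll x_k$ by Eq. **S1**. Also
$$\frac{\sqrt{kl}\,J_l\,n^{-3/2}}{x_k}=(kl)^{1/2-2t}L^{2t}n^{2a-3/2}.$$
If $t\le1/4$, then $kl\le L^2$ bounds this by $Ln^{-3/2}/x_L\ll1$. If $t>1/4$, then $kl\ge n$ bounds it by $(L/n)^{2t}\ll1$. There are $O(\log n)$ values of $l$, so the third term is $o(x_k)$. ∎

## The Weights

In this section $V_b$ denotes the relevant coordinate of the ideal weights. For $K\le K_0$ put
$$\Sigma(K)=\sum_{K\le k\le L}k^t\|w-w_k\|.$$
By III, allowing for the diagonal,

$$\mathbb E\,\Sigma(K)\le C(K^{t-s}+L^tn^{-1/2})=CK^{t-s}+o(1). \qquad \mathbf{[S5]}$$

**Lemma 3.** *W.h.p. a feasible candidate exists, and every feasible candidate satisfies*
$$\|R-V_b\|\le C/\log n,\qquad |\langle R,w-w_K\rangle|\le Cn^{-a}\,\Sigma(K)\quad(K\le K_0).$$

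*Proof.* For any candidate, $\theta$ is constant on the blocks of $e$, and $(I-\Pi)P_e=0$. Therefore

$$\|(I-\Pi)M\|\le\|M-P_eMP_e\|\le D_0(e)^{1/2}+D_1(e)^{1/2}. \qquad \mathbf{[S6]}$$

By Eq. **S2**, w.h.p. $|W|_{op}\le C\sqrt{n\log n}$ for all $\theta$, and so

$$\|P_eWP_e\|\le\|\Pi W\|\le C\sqrt{L\log n/n}\ll1. \qquad \mathbf{[S7]}$$

*Existence.* Take $e=e^*$, and let $\theta$ be $(m_{g_1})_{K_0}/(m_{g_0})_{K_0}$ rounded to the grid. By III, $\|M\|=O_P(K_0^{-r}+n^{-1/2})$. With Lemma 1 and Eq. **S7**, this gives (i).

Start from $\Pi=P_e$. By Eq. **S6** and Lemma 1, $U=(I-\Pi)M$ has $\|U\|^2\le x_L$. As long as some $k$-assignment $f$, with $K_0<k\le L$, has $\|P_fUP_f\|^2>x_k$, add it to the list in item 3 and update $U$. If $\Pi'$ is the enlarged projection, this step reduces $\|U\|^2$ by
$$\|\Pi'U\|^2\ge\|P_fU\|^2>x_k.$$
So the process stops, having used resolution $k$ at most $J_k$ times. Put $R=(I-\Pi)W$, so that $G=U$. Lemma 2 gives (ii).

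These $\theta$ and $\Pi$ depend only on $\xi$. Hence $|R|_{op}\le|W|_{op}\le C\sqrt n$ w.h.p. Apply Eq. **S3** with $T=(I-\Pi)P_f(I-\Pi)$, $S=P_f$ and $x=2n\log(2k)$. The mean is at most $Ck^2$, and there are at most $k^n$ choices of $f$. So w.h.p., for all $k\le K_0$ and all $f$,
$$\|P_fRP_f\|^2\le C\{k^2+n\log(2k)\}/n^2.$$
Since $k^2\le4n$, this is (iii).

*Properties.* Now take any feasible candidate. Lemma 1 and Eq. **S6** give $\|U\|^2\le\|M-P_eMP_e\|^2\le12x_L$. By (i) and Eq. **S7**, it follows that $\|M\|\le2/\log n$.

Off the diagonal, $M=m_{g_0}\cdot(\mu_b-\theta)$ and $Y-V_b=g_0(Z)\cdot(\mu_b-\theta)$. Hence $\|Y-V_b\|\le C\|M\|$. Since $R=Y-\Pi M-\Pi W-G$, the first bound follows.

By (ii) and Lemma 2, $\|P_fUP_f\|^2\le8x_k$ for $K_0<k\le L$. Therefore $\|P_f(U-G)P_f\|\le4\sqrt{x_k}$. Put $\Delta_k=w_k-w_{k/2}$, and note that $\Delta_k=P_f\Delta_kP_f$ for the assignment $f$ induced by $\mathcal C_k$. Since $R=(I-\Pi)W+U-G$,

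$$\begin{aligned}\langle R,w-w_K\rangle={}&\sum_{K<k\le K_0}\langle R,\Delta_k\rangle+\sum_{K_0<k\le L}\langle U-G,\Delta_k\rangle\\&+\langle U-G,w-w_L\rangle+\langle W,(I-\Pi)(w-w_{K_0})\rangle.\end{aligned}$$

Each term in the two sums is at most $C\sqrt{x_k}\,\|\Delta_k\|$ in absolute value. For the first sum this uses (iii) and $\log(2k)/n\le Cx_k$. The third term is at most $C\sqrt{x_L}\,\|w-w_L\|$. By Eq. **S2** with $x=CJ_{K_0}n\log n$, and Eq. **S1**, the last is w.h.p. at most $\sqrt{x_{K_0}}\,\|w-w_{K_0}\|$ for all candidates. Finally, $\|\Delta_k\|\le\|w-w_k\|+\|w-w_{k/2}\|$, which gives the second bound. ∎

Since $V_b$ has zero diagonal, Lemma 3 gives

$$n^{-2}\sum_i|R_{ii}|\le n^{-1/2}\|R-V_b\|=o_P(n^{-1/2}). \qquad \mathbf{[S8]}$$

Also $|\langle R,w_1\rangle|\le Cn^{-1/2}$ by (iii). Taking $K=1$ in Lemma 3, we get, uniformly over the model,

$$n^{-2}\sum_{i\ne j}R_{ij}w_{ij}=O_P(n^{-a}). \qquad \mathbf{[S9]}$$

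**Lemma 4.** *Let $a=1/2$. For a fixed model and any nonrandom sequence $b=b_n$ in $\Theta$, the left side of Eq. **S9** is $o_P(n^{-1/2})$.*

*Proof.* By Lemma 3 and Eqs. **S5** and **S8**, it suffices to show that $\langle R,w_K\rangle=o_P(n^{-1/2})$ for each fixed $K$. Identify a function $\phi$ on $[0,1]$ with the vector $(\phi(\xi_i))$. It is then enough to show that $n^{-2}\phi^TR\psi=o_P(n^{-1/2})$ for bounded $\phi,\psi$.

Consider the eigenfunctions, with nonzero eigenvalues, in spectral expansions of the kernels $m_{g_j}$, $j\ge2$. They are bounded and countable in number. Let $\zeta(u)$ be the sequence of their values at $u$, and let $\zeta_i=\zeta(\xi_i)$. Each $m_{g_j}(\xi_1,\xi_2)$ is almost surely a function of $(\zeta_1,\zeta_2)$, and these means determine the conditional law of $Z_{12}$. Thus the law of $Z$ given $\xi$ depends only on the $\zeta_i$. Consequently, given $Z$ and all the $\zeta_i$, the $\xi_i$ are independent, and $\xi_i$ has its conditional law given $\zeta_i$.

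Let $e$ be the selected assignment. Let $\mathcal S$ be the set of bounded $\phi$ for which $|(I-P_e)\phi|=o_P(\sqrt n)$ in Euclidean norm. If $\phi$ is an eigenfunction of $m_{g_j}$ with eigenvalue $\eta\neq0$, a variance calculation gives $|\phi-(\eta n)^{-1}M^j\phi|=O_P(1)$. By Lemma 1, $\|(I-P_e)M^j\|=o_P(1)$, so $\phi\in\mathcal S$.

If $\phi_1,\dots,\phi_m\in\mathcal S$ and $F$ is Lipschitz, then $F(\phi_1,\dots,\phi_m)\in\mathcal S$, because $F(P_e\phi_1,\dots,P_e\phi_m)$ is constant on classes. By Markov's inequality, $\mathcal S$ contains every bounded function in its $L^2$ closure. Hence $\mathcal S$ contains all bounded measurable functions of $\zeta$.

Write $\phi=\phi'+\phi''$ with $\phi'=\mathbb E[\phi\mid\zeta]$, and similarly for $\psi$. Then
$$\phi^TR\psi=\phi'^TR\psi+\phi''^TR\psi'+\phi''^TR\psi''.$$
Since $R=(I-P_e)R$ and $|R|_{op}\le C_0\sqrt n$, the first term is $o_P(n^{3/2})$.

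For the other terms, condition on $Z$ and the $\zeta_i$, which fixes $R$. The second term is centered, with variance at most $C|R\psi'|^2\le Cn^2$. The off-diagonal part of the third is centered, with variance at most $C|R|_F^2\le Cn^2$. Its diagonal part is $o_P(n^{3/2})$ by Eq. **S8**. ∎

## Proofs of Theorem 1a and Theorem 2

Let $\Psi_b(\gamma)=\mathbb E[w\,V_b\,e^{(\beta-\gamma)^TZ}]$, evaluated at the pair $(1,2)$. Since $\mathbb E[V_b\mid\xi]=0$, we have $\Psi_b(\beta)=0$. With $h=\beta-\gamma$, the same fact and II give

$$h^T\Psi_b(\gamma)=\mathbb E\big[we^{b^TZ}(h^TZ-h^T\mu_b)(e^{h^TZ}-e^{h^T\mu_b})\big]\ge c|h|^2. \qquad \mathbf{[S10]}$$

We claim that, uniformly over the model,

$$\sup_{\gamma\in\Theta}|\nabla\Psi(\gamma)-\nabla\Psi_b(\gamma)|=o_P(1). \qquad \mathbf{[S11]}$$

Fix $\gamma$. The weights depend only on $Z$, and $\|R\|\le C$ by (iii). So $\nabla\Psi(\gamma)$ has variance $O(1/n)$ given $(\xi,Z)$. By Lemma 3, replacing $R$ by $V_b$ changes its conditional mean by $o_P(1)$. The result is an average of bounded terms that are independent for disjoint pairs of vertices, and so equals $\nabla\Psi_b(\gamma)+O_P(n^{-1/2})$. The second derivatives of $\Psi$ are bounded by $C(\lambda n)^{-1}\sum|R_{ij}|A_{ij}=O_P(1)$, and those of $\Psi_b$ by $C$. A finite net in $\Theta$ now proves Eq. **S11**.

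By Eqs. **S10** and **S11**, w.h.p. $|\Psi(\gamma)-\Psi(\beta)|\ge c|\gamma-\beta|/2$ on $\Theta$. Since $\hat\beta(b)$ minimizes $|\Psi|$, it follows that $|\hat\beta(b)-\beta|\le C|\Psi(\beta)|$. Now

$$\Psi(\beta)=\frac1{n^2}\sum_{i\ne j}R_{ij}w_{ij}+\frac1{\lambda n}\sum_{i\ne j}R_{ij}e^{-\beta^TZ_{ij}}(A_{ij}-p_{ij}). \qquad \mathbf{[S12]}$$

The first term is $O_P(n^{-a})$ by Eq. **S9**. The second is conditionally centered, with variance $O(1/n)$. This proves Theorem 1a.

For Theorem 2, first let $b_n\to\beta$ be nonrandom. By Lemma 4, the first term of Eq. **S12** is $o_P(n^{-1/2})$. Since $\|R-V_\beta\|=o_P(1)$, the conditional variance bound shows that replacing $R$ by $V_\beta$ changes the second by $o_P(n^{-1/2})$.

W.h.p. $\hat\beta(b_n)$ is an interior minimizer of $|\Psi|^2$ at which $\nabla\Psi$ is invertible, so it is a zero of $\Psi$. Also $\nabla\Psi_\beta(\beta)=-\mathcal I$. Expanding about $\beta$ and using Eq. **S11** gives Eq. **6** for $\hat\beta(b_n)$, together with the convergence of the derivative.

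To pass to $\hat b$ we use Le Cam's discretization argument (16). By Theorem 1a, w.h.p. $\hat b$ is one of the boundedly many grid points within $C/\log n$ of $\beta$. These can be arranged in finitely many nonrandom sequences tending to $\beta$, and the leading term of Eq. **6** is the same for each. So the conclusions hold for $\hat\beta$.

Finally, given $(\xi,Z)$, the sum in Eq. **6** has independent, bounded, centered terms, and covariance $(\lambda n/2)(\mathcal I+o_P(1))$. Lindeberg's theorem gives the normal limit. ∎

## Proof of Theorem 1b

It suffices to take $d=1$, since further coordinates can be independent fair signs with coefficient 0. Put $\rho=\lambda/n$.

Divide $[0,1]$ into $2k$ equal intervals, so that $\xi_i$ determines a uniform label $c_i\in\{1,\dots,k\}$ and an independent sign $\sigma_i$. Let $S$ be a symmetric $k\times k$ matrix with independent fair signs on and above the diagonal, and put
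$$X_{ij}=\sigma_i\sigma_jS_{c_ic_j}.$$
For $0<\delta\le k^{-r}$ and $0<\alpha\le k^{-s}$, consider the model

$$\mathbb P[Z_{ij}=z\mid\xi]=\frac{1+\delta zX_{ij}}2\quad(z=\pm1),\qquad w_{ij}=1+\alpha X_{ij},\qquad\beta=0. \qquad \mathbf{[S13]}$$

For large $k$ and every $S$, it belongs to $\mathcal P(r,s)$, with dyadic intervals as cells. Let $\bar{\mathbb P}$ be its mixture over $S$. We compare it with models in which

$$\mathbb P[A_{ij}=1\mid\xi,Z]=\rho(1+\alpha\delta Z_{ij}). \qquad \mathbf{[S14]}$$

This is Eq. **1** with $w=(1-\alpha^2\delta^2)^{1/2}$ and $\beta=\operatorname{artanh}(\alpha\delta)\ge\alpha\delta$. If the two hypotheses stay at total variation distance bounded away from 1, then under one of them any estimate errs by at least $\alpha\delta/2$ with probability bounded away from 0.

**Lemma 5.** *Let $k\asymp n^\ell$ with $1/2<\ell<1$. Let $X'$ be an independent copy of $X$, and let $E$ be the event that in both copies no label is carried by more than $2n/k$ vertices. There is $c_0>0$ such that, for $0\le\tau\le c_0kn^{-3/2}$,*
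$$\mathbb E\Big[1_E\prod_{i<j}(1+\tau X_{ij}X_{ij}')\Big]=O(1).$$

*Proof.* Put $\omega=\operatorname{artanh}\tau\le2c_0kn^{-3/2}$. For $x=\pm1$ we have $1+\tau x=e^{\omega x}/\cosh\omega$. Since $n\omega^2\to0$, the product equals
$$\exp\Big\{-\frac{n^2\omega^2}4+o(1)+\omega\sum_{i<j}\eta_i\eta_jS_{c_ic_j}S'_{c'_ic'_j}\Big\},\qquad\eta_i=\sigma_i\sigma_i'.$$

Fix labels in $E$, and expand the exponential of the last sum as a power series in $\eta,S,S'$. All coefficients are nonnegative, and every monomial has nonnegative mean. The expectation therefore does not decrease if we replace $S,S'$ by independent symmetric Gaussian matrices $\Gamma,\Gamma'$, with variance 1 off the diagonal and 2 on it. Nor does it decrease if we then replace $\sum_{i<j}$ by $\frac12\sum_{i,j}$. The resulting exponent is
$$\frac\omega2\,\mathrm{tr}(\Gamma N\Gamma'N^T),\qquad N_{cc'}=\sum_i\eta_i\,1(c_i=c,\ c_i'=c').$$

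Let $\nu_1\ge\nu_2\ge\cdots$ be the singular values of $N$. Its absolute row and column sums are at most $2n/k$, so $\nu_1\le2n/k$. For large $n$ and small $c_0$, this gives

$$\nu_1^2\le n,\qquad\omega^2\nu_1^4\le1/2,\qquad n\omega^2\nu_1^2\le1. \qquad \mathbf{[S15]}$$

Put $s_1=\sum\nu_p^2$ and $s_2=\sum\nu_p^4\le\nu_1^2s_1$. By orthogonal invariance we may take $N$ diagonal, so the expectation over $\Gamma,\Gamma'$ is
$$\prod_{p\le q}(1-\omega^2\nu_p^2\nu_q^2)^{-1/2}\le\exp\Big\{\frac{\omega^2}4(s_1^2+s_2)+\frac{\omega^4}2s_2^2\Big\}.$$
Write $s_1=n+D$. The term $n^2\omega^2/4$ cancels, and by Eq. **S15** it remains to bound

$$\mathbb E\big[1_E\exp\{C\omega^2(D^2+n|D|)\}\big], \qquad \mathbf{[S16]}$$

where $C$ is an absolute constant.

Reveal the triples $(c_i,c_i',\eta_i)$ in order, and let $N^{(i)}$ be the partial sums of $N$. Then
$$D=\sum_i2\eta_iN^{(i-1)}_{c_ic_i'}$$
is the final value of a martingale. Stop it when some label count first exceeds $2n/k$, which changes nothing on $E$. The stopped increments are at most $4n/k$ in absolute value, and their conditional variances are at most $4k^{-2}\cdot2n^2/k$.

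By Azuma's inequality, the stopped $D$ is sub-Gaussian with variance factor $16n^3/k^2$. So $\mathbb Ee^{2C\omega^2D^2}=O(1)$ for small $c_0$. Next, $y=2Cn\omega^2=O(k^2/n^2)$ satisfies $4yn/k\le1$ for large $n$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\mathbb Ee^{\pm yD}\le\exp(8y^2n^3/k^3)=\exp\{O(k/n)\}.$$
The Cauchy–Schwarz inequality now bounds Eq. **S16**. ∎

**The case $r\ge1/4$.** Since $\kappa<1/2$, we have $r<1$. Given $a>\kappa$, we may increase $r$ slightly, which shrinks the model, so that $1/4<r<1$ and still $\kappa<a$. Take
$$k\asymp n^{3/(4r+2)},\qquad\delta=ck^{-r},\qquad\alpha=k^{-s},$$
with $c$ small. Then $\alpha\delta\asymp n^{-\kappa}$.

Let $\mathbb P_1$ be the model in which the $Z_{ij}$ are independent fair signs and Eq. **S14** holds. It belongs to $\mathcal P(r,s)$. Its law for one pair $(Z_{ij},A_{ij})$ is exactly the average over $X_{ij}=\pm1$ of the law in Eq. **S13**. The likelihood ratio of the latter to the former is $1+X_{ij}\varphi(Z_{ij},A_{ij})$, where
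$$\varphi(z,1)=\frac{\alpha+\delta z}{1+\alpha\delta z},\qquad\varphi(z,0)=\frac{(1-\rho)\delta z-\rho\alpha}{1-\rho-\rho\alpha\delta z}.$$
Under $\mathbb P_1$, $\varphi$ has mean 0 and variance $\tau\le C(\delta^2+\rho)$. This is at most $c_0kn^{-3/2}$ for small $c$ and large $n$.

Condition $\bar{\mathbb P}$ on no label count exceeding $2n/k$, which changes it by $o(1)$ in total variation. The second moment of its likelihood ratio to $\mathbb P_1$ is then $1+o(1)$ times the expectation in Lemma 5, and so is bounded. Hence every event $F$ satisfies
$$\bar{\mathbb P}(F)\le C\,\mathbb P_1(F)^{1/2}+o(1).$$
The total variation distance thus stays away from 1, which proves the claim for every $a>\kappa$.

**The case $r<1/4$.** Here $\kappa=r+s<1/2$. Choose $\epsilon>0$ with $(1+\epsilon)(r+s)<1/2-\epsilon/4$. Take $k\asymp n^{1+\epsilon}$, and choose $\delta\le k^{-r}$ and $\alpha\le k^{-s}$ with $\alpha\delta=n^{-1/2+\epsilon/4}$.

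Let $\bar{\mathbb P}_1$ be the mixture over $S$ in which $Z$ is generated as in Eq. **S13** and $A$ as in Eq. **S14**. We even let the statistician see $\xi$. The law of $(\xi,Z)$ is the same under both hypotheses.

Group the vertex pairs according to the unordered pair $\{c_i,c_j\}$. Given $(\xi,Z)$, the edges of different groups are independent under both hypotheses. For a group with one member, $\mathbb E[X_{ij}\mid\xi,Z]=\delta Z_{ij}$, so the two conditional laws agree.

A pair can lie in a larger group only if one of its vertices shares its label with a third vertex. So there are $O_P(n^3/k)$ larger groups. W.h.p. no label is carried by more than $\lceil1/\epsilon\rceil+1$ vertices, and then all groups have bounded size. In that case Bayes' rule gives $|\mathbb E[X_{ij}\mid\xi,Z]|\le C\delta$.

Put $q_{ij}=\rho(1+\alpha\delta Z_{ij})$. The $\chi^2$ divergence between the two conditional laws of the edges in a group is
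$$\sum_{H\ne\emptyset}\frac{\big(\mathbb E\big[\prod_{ij\in H}\rho\alpha(X_{ij}-\delta Z_{ij})\mid\xi,Z\big]\big)^2}{\prod_{ij\in H}q_{ij}(1-q_{ij})}\le C(\rho\alpha^2\delta^2+\rho^2),$$
where $H$ ranges over subsets of the group. The first term on the right accounts for $|H|=1$, and the second for $|H|\ge2$. The sum over all groups is
$$O_P\big(n^{2-\epsilon}\cdot n^{-2+\epsilon/2}\big)=o_P(1).$$
Hence the total variation distance between $\bar{\mathbb P}$ and $\bar{\mathbb P}_1$ tends to 0, and the claim holds with $a=1/2-\epsilon/8$. ∎
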